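# Extreme k-Center with Total Space Sublinear in k

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for $k$-center with very large $k$ avoid storing $k$ points on any one machine, often by allowing $k(1+o(1))$ centers. We show that with the same allowance the optimal radius can be approximated without storing $k$ points anywhere. For $n$ points in Euclidean space of any dimension, a linear sketch of size $n^{O(1/c)}$, up to factors polynomial in the dimension and logarithmic in the other parameters, yields an $O(c)$-approximation. The sketch works in one pass over a stream with deletions, and under any partition of the data among machines. Earlier streaming algorithms for $k$-center use $\Omega(k)$ space. We also prove a matching lower bound. For large enough $c$ and $n^{1/c^2}\le k\le n^{0.99}$, the space complexity is $\exp(\Theta(\sqrt{\log k\log n}/c))$.

## 1 Introduction

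In tasks such as grouping near-duplicate queries, the number of clusters grows polynomially with the size of the data. Even one representative per cluster is then too much for a machine to hold. Bateni, Esfandiari, Fischer, and Mirrokni (2021) studied $k$-center in this *extreme* regime and asked for $o(k)$ space per machine. We ask what can be done with $o(k)$ space in total. The centers cannot be listed in that space. One can still hope to learn how accurately the data can be compressed to $k$ points.

**Problem Statement:** Let $B(x,r)$ be the closed Euclidean ball of radius $r$ around $x$. For a finite set $P$, let $N(P,r)$ be the least number of balls of radius $r$ that cover $P$, and let $\mathrm{OPT}_k=\min\{r:N(P,r)\le k\}$. We want a number $\hat r$ with
$$\mathrm{OPT}_{(1+\varepsilon)k}\le \hat r\le c\cdot \mathrm{OPT}_k .$$
The extra centers are necessary. Without them, $\hat r$ reveals whether there are more than $k$ distinct points, which takes $\Omega(k)$ bits.

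The input is a *dynamic stream* of at most $m$ insertions and deletions of points of $[\Delta]^d$. Points may repeat, and multiplicities are never negative. The set $P$ consists of the points present at the end. We know a bound $n\ge|P|$, with $k\le n\le m$.

**Distributed Algorithms:** In constant dimension, Bateni et al. (2021) obtain an $O(\log\log\log n)$-approximation with $k(1+o(1))$ centers. Coy, Czumaj, and Mishra (2023) improve the ratio to $O(\log^* n)$. Czumaj, Gao, Ghaffari, and Jiang (2025) use $k$ centers and a constant number of rounds, with ratio $2+\varepsilon$ in low dimension and $O(\log n/\log\log n)$ in high dimension. All these algorithms redistribute the whole input by proximity. Bateni et al. justify this by a lower bound: under a random partition, a core-set needs $k$ points from each part.

**Streaming Algorithms:** Without deletions, storing $O(k)$ points gives a constant approximation (Charikar et al. 2004). With deletions and in high dimension, the best bound we know of is due to Jiang, Krauthgamer, and Sapir (2024). It is an $O(c)$-approximation in $n^{1/c^2}\operatorname{poly}(kd\log n)$ space. One can avoid the dependence on $k$ by counting the nonempty buckets of a consistent hash (Czumaj et al. 2022), but this multiplies the number of centers by $n^{O(1/c)}$.

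### 1.1 Our Approach and Contribution

**Theorem 1.1.** *For all $c\ge1$ and $\varepsilon\in(0,1)$, there is a linear sketch from which one can w.h.p. compute $\hat r$ with $\mathrm{OPT}_{(1+\varepsilon)k}\le\hat r\le O(c)\cdot\mathrm{OPT}_k$. It can be maintained over a dynamic stream, and decoded, in polynomial time and in space*
$$\exp\Big(O\Big(\frac{\sqrt{\log k\log n}}{c}+\frac{\log n}{c^2}\Big)\Big)\cdot\operatorname{poly}\big(d,\log(m\Delta),1/\varepsilon\big).$$

For any constant $\delta>0$, this gives an $O(1/\delta)$-approximation with $k(1+o(1))$ centers in $n^\delta\operatorname{poly}(d,\log(m\Delta))$ space, however large $k$ is. Since the sketch is linear, machines can sketch arbitrary shares of the data and add the results.

**Theorem 1.2.** *Fix $\delta>0$, and let $k\le n^{1-\delta}$ and $c,K\ge1$. A one-pass algorithm for dynamic streams that with probability $2/3$ returns $\hat r$ with $\mathrm{OPT}_{Kk}\le\hat r\le c\cdot\mathrm{OPT}_k$ needs*
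$$\Omega(1/K)\cdot\exp\Big(\Omega\Big(\min\Big\{\log k,\ \frac{\sqrt{\log k\log n}}{c}\Big\}\Big)\Big)$$
*bits. This holds with $d=O(\log n)$, $\Delta=\operatorname{poly}(cn)$ and $m=n^{O(\log 2c)}$.*

The exponents in the two theorems match up to a constant factor when $n^{1/c^2}\le k\le n^{1-\delta}$. For polynomially large $k$ in this range and large $c$, the answer is $n^{\Theta(1/c)}$. So the exponent $1/c^2$, familiar from Euclidean near-neighbor search and from the case $k=1$, cannot be attained.

The main ingredient of Theorem 1.1 is geometric. Up to a constant factor in the radius, the covering number of a Euclidean point set is a sum of terms, each determined by a neighborhood of constant radius. The constants depend neither on the dimension nor on the number of points. They are very large, and we make no claim of practicality.

### 1.2 Roadmap of the Paper

Section 2 proves the geometric statement. Section 3 estimates the resulting sum by sampling random balls, which we call *bags*, following Bateni et al. A bag is too large to store, so we keep only some representatives from it. Overlapping bags may choose different representatives, and the main difficulty is to control this disagreement. Section 4 adds dimension reduction and proves Theorem 1.1. Section 5 proves Theorem 1.2.

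A set is *$r$-separated* if its pairwise distances exceed $r$. We use two facts throughout. A $2r$-separated subset of $P$ has at most $N(P,r)$ points, and the balls of radius $r$ around a maximal $r$-separated subset cover $P$. Logarithms are binary.

### 1.3 Other Related Works

One-pass constant-factor estimates in $n^\delta$ space are known for facility location (Czumaj et al. 2022) and minimum spanning tree (Chen et al. 2023). We borrow from these works the plan of sampling regions of space and evaluating a local estimator in each. For the diameter, which corresponds to $k=1$, the $n^{O(1/c^2)}$ bound derived from Indyk (2003) is nearly optimal (Padaki, Singal, and Waingarten 2026). Counting clusters in a stream has also been studied as *robust distinct elements*, mainly in low dimension or under separation assumptions (Chen and Zhang 2016; Tsikouras, Caramanis, and Tzamos 2026).

Several of our steps adapt known ideas. The kernels of Section 2.1 are modeled on the irreducible classes of Ghazi et al. (2021). Lemma 2.3 is a standard ball-growing argument. Hashing by random balls appears in Andoni and Indyk (2008), and Section 3.3 is in the spirit of agreement testing. The lower bound inserts a random input and deletes most of it, as in Dark and Konrad (2020), and uses Hellinger distance, as in Bar-Yossef et al. (2004). The exponent $1/c$ also governs sparse partitions (Filtser 2020).

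## 2 A Local Weighting Procedure

In this section $V$ is a set of at most $n$ points in $\mathbb R^D$. A *weighting* is a function $\mu:V\to\mathbb R_{\ge0}$, and $\mu(A)$ is the total weight of $V\cap A$. A rule is *$r$-local* if its output at $v\in V$ depends only on $v$ and $V\cap B(v,r)$. Our rules are deterministic, know $n$, and break ties lexicographically.

**Theorem 2.1.** *There are an absolute constant $C\ge2$ and a $C$-local polynomial-time rule that gives every $V$ a weighting $y_V:V\to[0,1]$ such that*
$$y_V(B(v,C))\ge1\ \text{ for all }v\in V,\qquad y_V(V)\le N(V,1).$$

In particular, $N(V,2C)\le y_V(V)\le N(V,1)$.

### 2.1 Contracting the Clusters

A unit ball may contain a huge $1/2$-separated set. The first lemma moves the points so that this no longer happens.

**Lemma 2.2.** *There are absolute constants $R,a\in\mathbb N$ and, for each $L\ge2$, an $R$-local rule $T:V\to\mathbb R^D$ with $\|T(v)-v\|\le R$ and the following property. If $N(V\cap B(v,R),1)\le L$ for all $v\in V$, then $N(T(V\cap B),1/2)\le L^a$ for every unit ball $B$.*

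*Proof.* Let $\gamma=10^{-3}$. Let $X(A)$ be the set of averages of $10^6$ points of $A$, with repetition allowed. We use Maurey's sampling argument:

$(*)$ If a nonempty finite set $A$ lies in a ball of radius $\rho\le1$, then $A\subseteq B(x,\rho+\gamma)$ for some $x\in X(A)$.

To see this, project the center of the ball onto the convex hull of $A$. This increases no distance to a point of $A$. The new center is the mean of a distribution on $A$, and the average of $10^6$ independent samples has expected squared distance at most $\gamma^2$ from it.

A *fractional $\rho$-cover* of $A$ is a finitely supported weighting $\omega$ of $\mathbb R^D$ with $\omega(B(p,\rho))\ge1$ for all $p\in A$. Let $\tau(A,\rho)$ be the least total weight of such a cover supported on $X(A)$. This is a linear program of polynomial size. By $(*)$, any fractional $\rho$-cover with $\rho\le1$ has weight at least $\tau(A,\rho+\gamma)$.

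Put
$$\rho_i=1-i\gamma,\qquad w_i=4(750-i),\qquad L_0=L,\qquad L_{i+1}=2L_i^2,\qquad R=w_{-1}.$$
Call $x$ an *$i$-kernel* if $\tau(V\cap B(x,\rho_i+\gamma),\rho_{i+1})>2L_i$. The *level* of $v$ is the least $i\in\{0,\dots,749\}$ such that $X(V\cap B(v,w_i))$ contains an $i$-kernel, and $T(v)$ is the first such kernel. If there is none, the level is $750$ and $T(v)=v$. This rule is $R$-local, and a point of level $i$ moves by at most $w_i$.

We first show that if $v$ has level at least $i$, then $V\cap B(v,w_{i-1})$ has a fractional $\rho_i$-cover of weight at most $L_i$. For $i=0$ this is the hypothesis. Suppose the level is at least $i+1$, and take the cover for $i$. Let $A$ be the part of $V\cap B(v,w_i)$ inside one of its balls. If $A$ is nonempty, $(*)$ gives $x\in X(A)$ with $A\subseteq B(x,\rho_i+\gamma)$. This $x$ is not an $i$-kernel, so $A$ has a fractional $\rho_{i+1}$-cover of weight at most $2L_i$. Multiply that cover by the weight of the ball and sum over all balls. The result covers $V\cap B(v,w_i)$ and has weight at most $2L_i^2$.

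Now fix a unit ball $B$ and a point $v^*\in V\cap B$ of level $i$. Let $\omega$ be the cover just obtained for $v^*$ and $i$. We claim that every $v\in V\cap B$ of level $i$ satisfies
$$\omega(B(T(v),1/4))>1/2. \tag{1}$$
For $i=750$ this holds because $\rho_i=1/4$ and $T(v)=v$ is covered by $\omega$.

For $i<750$, let $x=T(v)$ and $A=V\cap B(x,\rho_i+\gamma)$. Then $A\subseteq B(v^*,w_i+4)$, so $\omega$ covers $A$. Suppose (1) fails. Then we still cover $A$ if we keep only the centers $o$ with $\|o-x\|>1/4$ and double their weights. For such an $o$ and $p\in A\cap B(o,\rho_i)$, the parallelogram law gives
$$\Big\|p-\frac{x+o}2\Big\|^2\le(\rho_i+\gamma)^2-\frac1{64}\le(\rho_i-2\gamma)^2 .$$
Moving each $o$ to $(x+o)/2$ therefore gives a fractional $(\rho_i-2\gamma)$-cover of $A$ of weight at most $2L_i$. Hence $\tau(A,\rho_{i+1})\le2L_i$, although $x$ is an $i$-kernel. This contradiction proves (1).

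By (1), a $1/2$-separated set of images of level-$i$ points of $B$ has at most $2L_i$ elements. Thus $N(T(V\cap B),1/2)\le\sum_{i\le750}2L_i\le L^a$ for an absolute constant $a$. □

### 2.2 Sets of Bounded Growth

For a weighting $\mu$ and $s>0$, let $\mu^{[s]}(u)$ be $\mu(u)/\mu(B(u,2s))$, rounded up to a power of two. If $\mu(u)=0$, let $\mu^{[s]}(u)=0$. The rounding serves only to keep bit lengths small.

**Lemma 2.3.** *(i) Every ball of radius $s$ has $\mu^{[s]}$-weight at most $2$. (ii) If $q\ge1$ is an integer, $\mu(B(v,\rho))\ge1$ and $\mu(B(v,\rho+2qs))\le L^q$, then $\mu^{[s]}(B(v,\rho+2qs))\ge1/L$.*

*Proof.* For (i), the ball is contained in $B(u,2s)$ for each of its points $u$. For (ii), let $B_i=B(v,\rho+2is)$. Some $i<q$ has $\mu(B_{i+1})\le L\mu(B_i)$. Every $u\in B_i$ has $B(u,2s)\subseteq B_{i+1}$, so $\mu^{[s]}(B_i)\ge1/L$. □

Call $V$ *$(L,r)$-tame* if $N(V\cap B(x,2Rr),r)\le L$ for all $x\in\mathbb R^D$.

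**Lemma 2.4.** *There is an absolute constant $C_1$ such that, for all $L\ge2$ and $r>0$, a $C_1r$-local rule computes a weighting $\mu$ with the following property. If $V$ is $(L,r)$-tame, then $\mu(B(v,C_1r))\ge1$ for all $v\in V$, and $\mu(B(x,r))\le2L$ for all $x\in\mathbb R^D$.*

*Proof.* Let $q=2a+3$ and $C_1=6R+4q$. We use downward induction on $L$. If $L\ge n$, give every point weight $1$.

Otherwise rescale so that $r=1$, and let $V'=T(V)$ and $L'=L^{a+1}$. Since $V'\cap B(x,R)\subseteq T(V\cap B(x,2R))$, Lemma 2.2 shows that $V'$ is $(L',1/2)$-tame. Let $\mu'$ be its weighting, given by induction. Each point of $V'$ passes its weight to its first preimage. This defines a weighting $\nu$ of $V$, and we output $\mu=L\nu^{[1]}$. The upper bound on $\mu$ is Lemma 2.3(i).

For the lower bound, let $\rho=C_1/2+2R$. For all $u,v\in V$,
$$\nu(B(v,\rho))\ge\mu'(B(T(v),C_1/2))\ge1,$$
$$\nu(B(u,2))\le\mu'\big(T(V\cap B(u,2))\big)\le L'\cdot2L'\le L^q .$$
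Let $B=B(v,\rho+2q)\subseteq B(v,C_1)$. If $\nu(B)\le L^q$, then $\mu(B)\ge1$ by Lemma 2.3(ii). If $\nu(B)>L^q$, then $\nu^{[1]}(B)\ge1$, because every denominator in $\nu^{[1]}$ is at most $L^q$.

Finally, $\nu(u)$ is determined by the values of $T$ on $V\cap B(u,C_1/2+2R)$. So $\mu$ is local with radius $C_1/2+3R+2\le C_1$. □

The recursion has depth $O(\log\log n)$. The scale halves at each step, which is why the radius $C_1r$ does not depend on $n$.

### 2.3 Analysis of Total Weight

We now remove the growth assumption. Where the growth is large, the weights of Lemma 2.4 are large, but enlarging the radius also saves many centers.

**Lemma 2.5.** *There are an absolute constant $C_2$ and a $C_2$-local rule computing a weighting $\lambda$ with $\lambda(B(v,C_2))\ge1$ for all $v\in V$ and $\lambda(V)\le10N(V,1)$.*

*Proof.* Write $N=N(V,1)$ and $s=16R+2$. Let $\ell(v)$ be the size of the greedy maximal $2$-separated subset of $V\cap B(v,8R)$. For $j\ge1$, let $V_j=\{v:4^{j-1}\le\ell(v)<4^j\}$.

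A ball of radius $4R$ that contains $v\in V_j$ lies in $B(v,8R)$. So $V_j$ is $(4^j,2)$-tame. Let $\mu_j$ be its weighting from Lemma 2.4, and set
$$\lambda=2^j\mu_j^{[s]}+8^{-j}\mu_j\quad\text{on }V_j .$$
This rule is $C_2$-local for $C_2=2C_1+6s$.

Let $v\in V_j$. If $\mu_j(B(v,C_2))\le8^j$, the first term gives this ball weight at least $1$, by Lemma 2.3(ii) with $q=3$. Otherwise the second term does.

For the total weight, note that $\mu_j(V_j)\le2\cdot4^jN$. Next take a maximal $s$-separated subset of $V_j$. The $2$-separated sets around its points are disjoint, and their union is $2$-separated. Hence $N(V_j,s)\le N/4^{j-1}$. By Lemma 2.3(i),
$$\lambda(V_j)\le2^j\cdot2N/4^{j-1}+8^{-j}\cdot2\cdot4^jN=10\cdot2^{-j}N .$$
Summing over $j$ finishes the proof. □

*Proof of Theorem 2.1.* Join points of $V$ at distance at most $2$. A unit ball meets at most one component of this graph, so $N(\cdot,1)$ is additive over components.

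In each component of diameter at most $100$, give weight $1$ to the first point and $0$ to the others. A point $v$ can identify such a component from $V\cap B(v,102)$. Let $V^+$ be the union of the remaining components, and apply Lemma 2.5 to $V^+$ with all radii multiplied by $100$. This uses weight at most $10N(V^+,100)$.

From each $v\in V^+$, some path reaches distance more than $50$. For $i=0,\dots,9$, this path contains a point whose distance from $v$ lies in $[5i,5i+2]$. Collect these ten points for each $v$ in a maximal $100$-separated subset of $V^+$. Together they form a $2$-separated set, so $10N(V^+,100)\le N(V^+,1)$. The total weight is therefore at most $N(V,1)$.

Capping the weights at $1$ preserves both guarantees, and $C=100C_2+102$ suffices. Each level of the recursion solves polynomially many linear programs and adds $O(1)$ bits to the coordinates, so the time is polynomial in the size of $V$ and in $\log n$. □

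## 3 A Simplified Algorithm

We next solve a decision problem for $P\subset\mathbb R^D$. Let $\beta$ be a sufficiently large absolute constant, in particular $\beta\ge3C+3$. Let $t$ be an integer with $\log(\beta D/\varepsilon)\le t\le D/10$. Put
$$\Lambda=2^t,\quad r_0=\beta D/t,\quad r_1=r_0+3C,\quad r_2=r_1+\beta,\quad r_3=r_2+1 .$$

**Theorem 3.1.** *With probability at least $0.9$, the algorithm BAG-TEST below accepts if $N(P,1)\le k$, and rejects if $P$ has a $10r_0$-separated subset of more than $(1+\varepsilon)k$ points. It uses a linear sketch. Its space is $\Lambda^{O(1)}$ times a polynomial in $D$, $\log m$ and the bit length of a point.*

We normalize volume so that a ball of radius $r_0$ has volume $1$. We have $r_0\ge10\beta$ and $r_3+2\le r_0+2\beta$. So a ball of radius $r_3+2$ has volume at most $e^{2t}\le\Lambda^3$.

### 3.1 Algorithm Description

**Labels:** Let $G$ be a $t\times D$ standard Gaussian matrix conditioned on $\|G\|\le3\sqrt D$. This event has probability at least $1/2$ (Davidson and Szarek 2001). Let $\sigma=\sqrt{D/t}$. The *label* of $p$ is $h(p)=\lfloor Gp/\sigma\rfloor\in\mathbb Z^t$.

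**Lemma 3.2.** *A ball of radius $2$ receives at most $\Lambda^5$ labels. If $\|x-x'\|\ge\sqrt{r_0}$, then $B(x,2)$ and $B(x',2)$ share a label with probability at most $2(22/\sqrt\beta)^t$.*

*Proof.* A ball of radius $u\sqrt t$ in $\mathbb R^t$ has Lebesgue measure at most $(u\sqrt{2\pi e})^t$. The map $G/\sigma$ sends a ball of radius $2$ into one of radius $6\sqrt t$. The unit cells that meet it lie in a ball of radius $7\sqrt t$, so there are at most $29^t$ of them.

A shared label implies $\|G(x-x')\|\le13\sqrt D$. Without the conditioning, this requires a standard Gaussian vector in $\mathbb R^t$ to have norm at most $13\sqrt{t/\beta}$. The probability of that is at most $(13\sqrt{e/\beta})^t$. □

**Bags and scores:** Fix any function $\operatorname{rep}$ that picks an element from each nonempty subset of $P$. For a *hub* $z\in\mathbb R^D$ and a label $b$, define
$$A_b(z)=\{p\in P\cap B(z,r_2):h(p)=b\},$$
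$$Q(z)=\{\operatorname{rep}(A_b(z)):b\in h(P\cap B(z,r_1))\}.$$
Call $z$ *stable* if no label occurs both in $P\cap B(z,r_1)$ and in $P\cap(B(z,r_3)\setminus B(z,r_2))$. With $W=\Lambda^{10}$, the *score* of $z$ is
$$F(z)=\begin{cases}\min\{W,\ y_{Q(z)}(B(z,r_0))\}&\text{if $z$ is stable,}\\ W&\text{otherwise.}\end{cases}$$
The algorithm estimates $J=\int F\,d\mathrm{vol}$.

**Algorithm 1** BAG-TEST

1. Tile $\mathbb R^D$ by cubes of side $r_0/(4\sqrt D)$, and let $\lambda=\Lambda^{13}/k$.
2. In each cube, pick a uniform point and make it an *active* hub with probability $\lambda\cdot\mathrm{vol}(\text{cube})$. Make these choices pairwise independent across cubes.
3. Sketch the bags $P\cap B(z,r_3)$ of the active hubs as in Section 3.4. Reject if the sketch reports a collision.
4. Accept if $\hat J=\lambda^{-1}\sum_{z\text{ active}}F(z)$ is at most $(1+\varepsilon/2)k$, and reject otherwise.

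The probability in Step 2 is at most $2^{13t}4^{-D}\le1$.

### 3.2 Analysis When Few Centers Suffice

**Lemma 3.3.** *If $N(P,1)\le k$, then $J\le(1+1/\Lambda)k$ with probability at least $1-2/\Lambda$ over $G$.*

*Proof.* Let $\ell=\sqrt{r_0}+4$. Define
$$A^*(p)=\{p'\in P\cap B(p,\ell):h(p')=h(p)\},\qquad Q^*=\{p\in P:\operatorname{rep}(A^*(p))=p\}.$$
Call $z$ *faithful* if every $p\in P\cap B(z,r_1)$ satisfies both of the following:

- (a) $P\cap B(p,\ell)\subseteq B(z,r_2)$.
- (b) Every point of $P\cap B(z,r_3)$ with label $h(p)$ lies in $B(p,\ell)$.

A faithful hub is stable and has $A_{h(p)}(z)=A^*(p)$ for all these $p$. So $Q(z)$ and $Q^*$ agree on $B(z,r_1)$, and locality gives $F(z)\le y_{Q^*}(B(z,r_0))$. The right side integrates to $y_{Q^*}(Q^*)\le N(Q^*,1)\le k$. Hence
$$J\le k+W\cdot\mathrm{vol}(\text{unfaithful hubs}). \tag{2}$$

Let $Z$ be a maximal $2$-separated subset of $P$, so $|Z|\le k$. Let $M=\Lambda^{15}$. Call $z$ *heavy* if $|Z\cap B(z,r_3+2)|>M$, and *light* otherwise. This count integrates to at most $k\Lambda^3$, so heavy hubs have volume at most $k\Lambda^3/M$.

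Suppose (b) fails at a light hub $z$. Then two points of $Z\cap B(z,r_3+2)$ at distance more than $\sqrt{r_0}$ have radius-$2$ balls that share a label. By Lemma 3.2, such hubs have expected volume at most $k\Lambda^3\cdot2M^2(22/\sqrt\beta)^t$.

Suppose (a) fails at $z$. Let $\rho=r_1+2$ and $Z_x=Z\cap B(x,2\sqrt{r_0})$. Since $\ell+4\le2\sqrt{r_0}$, there are $x\in Z$ and $x'\in Z_x$ with $z\in B(x,\rho)$ and $\|z-x'\|>r_2-2=\rho+\beta-4$. In this case we say that $x'$ *escapes*. Expanding the square gives
$$\langle z-x,\,x-x'\rangle>\rho(\beta-6)\ge\rho\beta/2 .$$
So $z$ lies in a cap of $B(x,\rho)$ at distance at least $u\rho$ from $x$, where $u=\beta/(4\sqrt{r_0})$. A nonempty cap of this kind fits in a ball of radius $\rho\sqrt{1-u^2}$. Hence a fixed $x'$ escapes on at most a fraction $e^{-u^2D/2}=e^{-\beta t/32}$ of $B(x,\rho)$.

If $|Z_x|\le2M$, we take a union bound over $x'$. If $|Z_x|>2M$, then at least half of $Z_x$ escapes at every light hub in $B(x,\rho)$, and we use Markov's inequality. Summing over $x$, the light hubs at which (a) fails have volume at most $k\Lambda^3\cdot2Me^{-\beta t/32}$.

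For large $\beta$, the three bounds add up to at most $2k\Lambda^{-12}$. Now apply Markov's inequality in (2). □

### 3.3 Analysis When Many Centers Are Needed

Here we have no bound on $N(P,1)$, and labels may collide freely. We show that either unstable hubs already contribute enough to $J$, or the bags agree on one set of representatives.

We use the isoperimetric inequality for convex bodies (Dyer and Frieze 1991; Lovász and Simonovits 1993). If a convex body of diameter $\ell$ is split into measurable sets $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge1$, then
$$\min\{\mathrm{vol}\,S_1,\mathrm{vol}\,S_2\}\le(\ell/2)\,\mathrm{vol}\,S_3 .$$

For $x\in P$, let $B_x=B(x,r_0+C)$. The *view of $x$* from a hub $z\in B_x$ is the tuple $(A_{h(p)}(z))_{p\in P\cap B(x,2C)}$. Call $x$ *good* if the unstable hubs in $B_x$ have volume at most $1/W$.

**Lemma 3.4.** *If $x$ is good, there is a set $E_x$ of volume at most $\Lambda^{-9}$ such that all hubs in $B_x\setminus E_x$ are stable and have the same view of $x$.*

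*Proof.* Let $z,z'\in B_x$ be stable with $\|z-z'\|\le1$. Each $p\in P\cap B(x,2C)$ is within distance $r_1$ of both. Since $B(z,r_2)\subseteq B(z',r_3)$, stability of $z'$ gives $A_{h(p)}(z)\subseteq A_{h(p)}(z')$. By symmetry the two views are equal.

Group the stable hubs of $B_x$ by their view. There are finitely many groups, at pairwise distance at least $1$. By isoperimetry, however we divide the groups in two, one side has volume at most $2r_0/W$. Add groups one at a time until their volume first exceeds $2r_0/W$. The groups before the last one, and the groups not yet added, each have total volume at most $2r_0/W$. So the last group added misses volume at most $(4r_0+1)/W$ of $B_x$. This is at most $\Lambda^{-9}$, because $r_0\le\Lambda/t$. □

For good $x$, let $A(x)$ be the common value of $A_{h(x)}(z)$ on $B_x\setminus E_x$. Define
$$Q=\{x\in P:\ x\text{ is good and }\operatorname{rep}(A(x))=x\}.$$

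**Lemma 3.5.** *Let $x$ be good.*

*(i) If all points of $P\cap B(x,2C)$ are good, then $Q(z)$ and $Q$ agree on $B(x,2C)$ for every $z\in B_x\setminus E_x$.*

*(ii) The point $q=\operatorname{rep}(A(x))$ satisfies $\|q-x\|\le r_2$. If $q$ is good, then $q\in Q$.*

*Proof.* (i) Let $p\in P\cap B(x,2C)$. The set $B_x\cap B_p$ contains a ball of radius $r_0$, and so it contains a hub outside $E_x\cup E_p$. Hence $A_{h(p)}(z)=A(p)$ for all $z\in B_x\setminus E_x$. It follows that $p\in Q(z)$ exactly when $p\in Q$.

(ii) Let $S=B_x\setminus E_x$. Since $q\in A(x)$, we have $S\subseteq B(q,r_2)$. The set $S$ fills more than half of $B_x$, so some $z\in S$ has $\langle z-x,q-x\rangle\le0$. Then $\|q-x\|\le\|q-z\|\le r_2$.

Shrink $S$ toward $(x+q)/2$ by the factor $1-\theta$, where $\theta=4\beta/r_0\le0.4$. Every point of the image is within distance $(1-\theta/2)r_2\le r_0$ of both $x$ and $q$. Therefore
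$$\mathrm{vol}(B_x\cap B_q)\ge(1-\theta)^D/2\ge\Lambda^{-8}/2>2\Lambda^{-9}.$$
If $q$ is good, some hub in $B_x\cap B_q$ thus avoids $E_x\cup E_q$. As $h(q)=h(x)$, we get $A(q)=A(x)$, and so $q\in Q$. □

**Lemma 3.6.** *For every $G$ and every $10r_0$-separated set $Y\subseteq P$, we have $J\ge(1-1/\Lambda)|Y|$.*

*Proof.* The balls $B(x,5r_0)$ for $x\in Y$ are disjoint. We show that $F$ integrates to at least $1-1/\Lambda$ over each.

Let $H=\{z\in B(x,5r_0):F(z)=W\}$. If $\mathrm{vol}(H)>1/W$, we are done. Otherwise every point of $P\cap B(x,3r_0)$ is good. By Lemma 3.5(ii), $q=\operatorname{rep}(A(x))$ belongs to $Q$, and Lemma 3.5(i) applies to $q$. By locality, each $z\in B_q\setminus(E_q\cup H)$ satisfies
$$F(z)\ge\sum_{v\in Q\cap B(q,C)}y_Q(v)\,\mathbf 1[z\in B(v,r_0)] .$$
Each ball $B(v,r_0)$ in this sum has volume $1$ and lies in $B_q\subseteq B(x,5r_0)$. So the integral is at least $y_Q(B(q,C))(1-\Lambda^{-9}-\Lambda^{-10})$. Theorem 2.1 gives $y_Q(B(q,C))\ge1$. □

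### 3.4 Analysis of Space Usage

We use an $\ell_0$-sampler (Jowhari, Sağlam, and Tardos 2011). This is a linear sketch that returns an element of a nonempty multiset with probability at least $1-\eta$. Its size is polynomial in $\log m$, $\log(1/\eta)$ and the bit length of an element. All our samplers share one random seed and have $\eta=\Lambda^{-46}$.

We now fix the function $\operatorname{rep}$. For $A\subseteq P$, let $\operatorname{rep}(A)$ be the sampler's output on $A$ with its final multiplicities. If the sampler does not return an element of $A$, let $\operatorname{rep}(A)$ be the first one. This function is independent of $G$ and of the hubs.

An update to a point $p$ is applied to the *key* $(z,h(p))$ for each active hub $z\in B(p,r_3)$. We find these hubs by scanning $2^{O(D)}$ cubes. Keys are encoded as integers $\kappa$ and hashed pairwise independently into $\Lambda^{45}$ buckets. Each bucket keeps:

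- the signed sums of $1$, $\kappa$ and $\kappa^2$ over its updates;
- for $i=1,2,3$, the signed number $n_i$ of its updates with $p\in B(z,r_i)$;
- a sampler fed with its updates that have $p\in B(z,r_2)$.

Final multiplicities are nonnegative. By the equality case of Cauchy–Schwarz, the three sums reveal whether the bucket holds zero, one or several surviving keys, and they identify a single key. Several keys in one bucket are reported as a collision.

If there is no collision, we know all surviving keys. A hub is stable exactly when each of its keys has $n_1=0$ or $n_2=n_3$. The samplers return all the sets $Q(z)$, except with probability $1/\Lambda$. We can then compute every score by Theorem 2.1, in time and space polynomial in the size of the sketch.

Real numbers are truncated to polynomially many bits. The scores depend on $G$ only through the labels of $P$, and on a hub only through the four sets $P\cap B(z,r_i)$. Truncation therefore changes them with negligible probability.

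*Proof of Theorem 3.1.* Given $G$ and $\operatorname{rep}$, we have $\mathbb E\hat J=J$. Pairwise independence gives
$$\operatorname{Var}\hat J\le\lambda^{-1}\int F^2\,d\mathrm{vol}\le Jk/\Lambda^3 .$$
Recall that $\varepsilon\ge\beta/\Lambda$.

Suppose $N(P,1)\le k$. Lemma 3.3 and Chebyshev's inequality give $\hat J\le(1+\varepsilon/2)k$ with probability $1-O(1/\Lambda)$. The expected number of surviving keys is at most $\lambda k\Lambda^3\Lambda^5=\Lambda^{21}$. So with probability $1-O(1/\Lambda)$ there are at most $\Lambda^{22}$ of them and no collision occurs.

Suppose instead that the separated subset exists. Lemma 3.6 gives $J\ge(1+3\varepsilon/4)k$, so $\hat J>(1+\varepsilon/2)k$ with probability $1-O(1/\Lambda)$. A collision also leads to rejection.

Since $\Lambda\ge\beta$, both error probabilities are below $0.1$. □

## 4 The Final Algorithm

We combine BAG-TEST with the moderate dimension reduction of Jiang, Krauthgamer, and Sapir (2024).

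### 4.1 Algorithm Description

We may assume $\varepsilon\ge1/(2k)$. For large constants $\kappa_0$ and then $\kappa_1$, let
$$t=\Big\lceil\frac{\sqrt{\log k\log n}}c+\frac{\log n}{c^2}+2\log\frac{\log n}{\varepsilon}+\kappa_1\Big\rceil,$$
and let $D$ be the least perfect square that is at least $\kappa_0(t+\log k)$. Then $t$ meets the requirements of Section 3, and $D=O(\log n)$. Put $\alpha=\lceil2\sqrt{1+\ln(100n)/D}\,\rceil$ and $\Gamma=20\alpha r_0$.

**Algorithm 2** SKETCH-$k$-CENTER

1. Consider in parallel the scales $r=2^i/(4\Gamma)$ for $i=0,1,\dots$, up to the first one above $\Delta\sqrt d$.
2. At scale $r$, draw a $D\times d$ matrix $\Pi$ with independent uniform entries $\pm1/\sqrt D$. Run BAG-TEST on the points $\Pi p/(\alpha r)$.
3. At each scale, take the majority answer of $O(\log(nd\Delta))$ independent copies of Step 2.
4. Let $r$ be the smallest accepted scale. Return $0$ if $r=1/(4\Gamma)$, and $\Gamma r$ otherwise.

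### 4.2 Analysis of Approximation Ratio

*Proof of Theorem 1.1.* For a fixed unit vector $x$, Achlioptas (2003) shows that $\Pr[\|\Pi x\|<1/2]\le e^{-\Omega(D)}$ and $\mathbb E\exp(D\|\Pi x\|^2/4)\le2^{D/2}$. The second bound gives $\Pr[\|\Pi x\|>\alpha]\le1/(100n)$.

Suppose $\mathrm{OPT}_k\le r$. With probability $0.99$, no vector from a point to its optimal center expands by more than $\alpha$. The image of $P$ is then covered by $k$ unit balls.

Suppose $\mathrm{OPT}_{(1+\varepsilon)k}>\Gamma r$. Then $P$ has a $\Gamma r$-separated subset of $\lfloor(1+\varepsilon)k\rfloor+1$ points. With probability $0.99$, its image is $10r_0$-separated.

By Theorem 3.1, w.h.p. every scale of the first kind is accepted and every scale of the second kind is rejected. An optimal radius for points of $[\Delta]^d$ is either $0$ or at least $1/2$. So the output lies between $\mathrm{OPT}_{(1+\varepsilon)k}$ and $2\Gamma\,\mathrm{OPT}_k$. Since $k\le n$,
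$$\Gamma=O\Big(\frac{D+\sqrt{D\log n}}t\Big)=O\Big(1+\sqrt{\frac{\log n}t}+\frac{\sqrt{\log k\log n}}t\Big)=O(c).$$
The space is $2^{O(t)}\operatorname{poly}(d,\log(m\Delta))$, as claimed. The time is polynomial because $2^{O(D)}=n^{O(1)}$. □

## 5 Lower Bounds

We hide many isolated points among fewer than $k$ full clusters. Roughly, any part of the memory that is sensitive to a random isolated point is far more likely to be disturbed by a random cluster.

We first treat the case $k\le2^{\kappa D}$ and $K\le\sqrt k$, where $D$ is the dimension and $\kappa$ is a small absolute constant. We may assume that $k$ exceeds a large constant. In this section let
$$\sigma=10c,\qquad \ell=\lceil3Kk\rceil,\qquad \Lambda=\min\Big\{\sqrt k,\ \exp\Big(\frac{\sqrt{D\ln k}}{2\sigma}\Big)\Big\}.$$

Let $U=\mathbb Z^D\cap B(0,3\sigma\sqrt D)$. For $z\sim\mathcal N(0,\sigma^2I)$, a *random cluster* is the set $U\cap B(z,2\sqrt D)$, and a *random point* is the lattice point nearest to $z$. By comparing volumes, a cluster has at most $11^D$ points and $|U|\le O(c)^D$. For $T\subseteq U$, let $p(T)$ be the probability that a random point lies in $T$, and let $q(T)$ be the probability that a random cluster meets $T$.

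**Lemma 5.1.** *Every $T\subseteq U$ satisfies $\min\{1,\ell p(T)\}\le\ell q(T)/\Lambda$.*

*Proof.* Assume that $T$ is nonempty. If $q(T)\ge k^{-1/2}$, the right side is at least $1$.

Otherwise write $q(T)=\Phi(-u)$, where $\Phi$ is the standard normal distribution function. Then $u\ge\frac12\sqrt{\ln k}$. The Gaussian isoperimetric inequality (Borell 1975) states that the $a$-neighborhood of a set of standard Gaussian measure $\Phi(s)$ has measure at least $\Phi(s+a)$. The unit cubes centered at $T$ have measure $p(T)$ under $\mathcal N(0,\sigma^2I)$. Every $z$ within distance $\sqrt D$ of them gives a cluster that meets $T$. With $a=\sqrt D/\sigma$, we obtain
$$p(T)\le\Phi(-u-a)\le e^{-au}\Phi(-u)\le q(T)/\Lambda .\qquad\square$$

**The two streams:** Draw $k$ independent random clusters, and let $W_j$ be the union of the first $j$. Let $W=W_j$ for a uniform $j\in\{0,\dots,k-1\}$. Draw $\ell$ independent random points, and let $Y_u$ count those equal to $u\in U$. Let $g=100\ell$, and draw $X$ uniformly from $\{0,\dots,g-1\}^U$, which we identify with $\mathbb Z_g^U$.

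Both streams first insert $X_u$ copies of each $u\in U$. Then, for each $u\notin W$, the first stream deletes $X_u$ copies and the second deletes $(X_u-Y_u)\bmod g$ copies.

The first stream leaves a subset of $W$, so a correct output is at most $2c\sqrt D$.

For the second stream, the following all hold with probability at least $0.98$: the $\ell$ random points lie in $U$, they are $(\sigma-1)\sqrt D$-separated, and $X$ is nonzero at each of them. The first two properties fail with probability $\ell^2e^{-\Omega(D)}$, which is small by the choice of $\kappa$. The third fails with probability at most $\ell/g$. When all three hold, the stream is legal and all $\ell>Kk$ points survive. A correct output is then at least $(\sigma-1)\sqrt D/2>2c\sqrt D$.

A correct algorithm therefore distinguishes the two streams with advantage at least $0.3$. On illegal streams we define its behavior arbitrarily.

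**Lemma 5.2.** *An algorithm with $S$ bits of memory distinguishes the two streams with advantage at most $\sqrt{4\ell S/(k\Lambda)}$.*

*Proof.* It suffices to prove this for each fixing of the algorithm's random bits. Let $M=M(X)$ be the memory after the insertions. For $A\subseteq U$, let $H(A)=H(M\mid X_{U\setminus A})$, measured in nats, so that $0\le H(A)\le S$. For $x\in\mathbb Z_g^U$, define the unit vector
$$f_A(x)=\Big(\sqrt{\Pr[M=s\mid X_{U\setminus A}=x_{U\setminus A}]}\Big)_s .$$
Write $f_A=\sum_\theta\hat f_A(\theta)\chi_\theta$ for its Fourier expansion over $\mathbb Z_g^U$.

Let $A\subseteq A'$. The difference $H(A')-H(A)$ is the expected Kullback–Leibler divergence between the two conditional laws of $M$. The divergence of two distributions is at least the squared Euclidean distance between their square roots. Also, $\hat f_{A'}(\theta)=0$ whenever $\operatorname{supp}\theta$ meets $A'$. By Parseval's identity,
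$$H(A')-H(A)\ge\mathbb E_x\|f_A(x)-f_{A'}(x)\|^2\ge\sum_{\theta:\ \operatorname{supp}\theta\cap A'\ne\emptyset}\|\hat f_A(\theta)\|^2 .$$
Apply this to $A=W_j$ and $A'=W_{j+1}$, and average over $j$ and the clusters. The left side telescopes, and cluster $j+1$ is independent of $W_j$. Hence
$$\mathbb E_W\sum_\theta\|\hat f_W(\theta)\|^2\,q(\operatorname{supp}\theta)\le S/k . \tag{3}$$

We have $\chi_\theta(Y)=1$ unless one of the $\ell$ random points lies in $\operatorname{supp}\theta$. Parseval's identity, Lemma 5.1 and (3) now give
$$\mathbb E_{W,Y,x}\|f_W(x+Y)-f_W(x)\|^2\le4\,\mathbb E_W\sum_\theta\|\hat f_W(\theta)\|^2\min\{1,\ell p(\operatorname{supp}\theta)\}\le\frac{4\ell S}{k\Lambda}.$$

Fix $W$ and $Y$. In both streams, the vector $x$ of deletions is uniform on $\mathbb Z_g^{U\setminus W}$, and the output is the same function of $(M,x)$. Given $x$, the law of $M$ has square root $f_W(x)$ in the first stream and $f_W(x+Y)$ in the second. Total variation distance is at most the Euclidean distance between square roots. Averaging and applying Jensen's inequality proves the lemma. □

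*Proof of Theorem 1.2.* In the case treated so far, Lemma 5.2 gives $S=\Omega(\Lambda/K)$.

For general $k\le n^{1-\delta}$, let $D=\lfloor(\delta/8)\log n\rfloor$ and $k'=\min\{k,\lfloor2^{\kappa D}\rfloor\}$. Then $\log k'=\Omega(\log k)$. If $K>\sqrt{k'}$, the claimed bound is trivial for a suitable constant in its exponent.

Otherwise build the two streams with $k'$ in place of $k$. Apply each update to $\lfloor k/k'\rfloor$ distant translates of $U$ inside $[\Delta]^D$. The first stream is now covered by $k$ balls of radius $2\sqrt D$, and the second leaves more than $Kk$ separated points. At most $2k\cdot11^D\le n$ distinct points survive, and the stream has length $n^{O(\log 2c)}$. A correct algorithm thus distinguishes the original two streams with the same memory. It needs
$$\Omega(1/K)\cdot\min\Big\{\sqrt{k'},\ \exp\Big(\frac{\sqrt{D\ln k'}}{20c}\Big)\Big\}$$
bits, which is the stated bound. □

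The proof relies on deletions. It does not determine the optimal space for insertion-only streams.
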